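\documentclass[journal,11pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CCO}{\mathcal{CCO}}
\newcommand{\tG}{\tilde{\bf G}}

\begin{document}

\title{Finite-State Relatively Coobservable Control of Timed Discrete-Event Systems over Bounded-Delay Broadcast Channels with Two Bits per Message}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider distributed control of partially observed timed discrete-event systems in the model of Zhang and Cai, where events travel through acknowledged channels with delay. The target behavior in this model is the supremal controllable and relatively coobservable sublanguage. First, suppose that the clock is observable, that delays are bounded, and that each delayed event has a channel to every other agent (which is automatic for two agents). We prove that if each message may carry two bits and each acknowledgement one bit, then one can compute a regular legal behavior that contains the supremal sublanguage and, when nonempty, is realized by finite-state nonblocking local supervisors. For two agents, one bit per transmission is enough. No messages are added, and the number of bits does not grow with the plant, the specification, the delay bound or the number of agents. The proof replaces uncertainty sets by uncertainty graphs, and shows that the agents can reset a graph of size $B$, with no loss of behavior, at a communication cost that grows only as $\log\log B$. Moreover, we show that neither the bits nor the delay bounds can be dispensed with. Without the bits, a single channel can make the supremal sublanguage nonempty while no finite-state solution exists. With four unbounded channels, the same can happen whatever the messages carry.
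\end{abstract}

\section{Introduction}

Supervisor localization, introduced by Cai and Wonham \cite{CaiWon10}, decomposes a finite-state supervisor into local controllers. It was carried over in \cite{ZhangEt13} to the timed discrete-event systems (TDES) of Brandin and Wonham \cite{BraWon94}. Zhang and Cai \cite{ZhangCai} then added partial observation and communication delay. They model each channel as a plant component that sends an event, delivers it, and returns an acknowledgement. The agents then observe different events, and the behavior to be localized is the supremal controllable and \emph{relatively coobservable} sublanguage \cite{CaiZW16,CaiZWco}, which we denote by $K^\uparrow$. Their aim is an effective procedure that takes a plant, a specification and delay bounds, and returns finite-state nonblocking local controllers as permissive as $K^\uparrow$.

The procedure of \cite{ZhangCai} starts from a finite generator of $K^\uparrow$, to be computed by an algorithm of \cite{CaiZW16}. We shall see that such a generator need not exist, and that no other finite-state solution need exist either. In this paper we show that, for bounded delays and under the assumptions below, the aim can nevertheless be reached. The only change to the channels is that the transmissions they already make carry a \emph{tag} of one or two bits.

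We make the following contributions.

1) Assume that $tick$ is observable, all delays are bounded, and each delayed event has a channel to every other agent. Theorem~\ref{thm:main} computes finite-state tag encoders and a regular, legal, controllable behavior that contains $K^\uparrow$ and is relatively coobservable once tags are observed. A message carries at most two bits and an acknowledgement at most one; for two agents each carries one bit. The specification need not be prefix-closed, and prohibitible and forcible events may be unobservable.

Such tags cannot convey what the agents have seen, since with delay bound $d$ the sending time of one message already takes about $\log d$ bits. The proof uses three ideas instead.
\begin{itemize}
\item \emph{Uncertainty graphs} (Section~\ref{subsec:graphs}) describe the joint uncertainty of the agents. Timed relative coobservability requires all agents to agree on $tick$, and this allows every edge between two copies of one state to be contracted.
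\item An \emph{agreement procedure} (Section~\ref{subsec:agree}) replaces a contracted graph with $B$ vertices by a plain set of states, with no loss of behavior. For a fixed plant and specification it uses $O(\log\log B)$ bits.
\item A one-bit \emph{date} (Section~\ref{subsec:dates}) keeps the graph produced by $\ell$ messages down to $2^{O(\ell)}$ vertices. So $O(\log\ell)$ bits clear the uncertainty that $\ell$ messages create, and for large $\ell$ the next $\ell$ messages can carry these bits.
\end{itemize}

2) Theorem~\ref{thm:neg} shows that both tags and delay bounds are needed.
\begin{itemize}
\item Without tags, there is a two-agent plant with one bounded channel for which $K^\uparrow\neq\emptyset$ but no distributed solution is regular. So for two agents the bound of one bit cannot be lowered to zero.
\item There is a two-agent plant with four unbounded channels for which the same holds with arbitrary tags.
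\end{itemize}

Earlier work on this problem is mainly of two kinds. The first asks whether any solution exists. This is undecidable for nonblocking decentralized control \cite{Thistle05} and for unbounded delay \cite{Tripakis04}, and semi-decision procedures for bounded delay are given in \cite{Hiraishi09}; see \cite{Yin26,BolligEt26} for recent undecidability results. Games in which the state repeatedly becomes common knowledge can be solved \cite{BerMat}, and shared histories reduce decentralized to centralized control \cite{Nayyar13}. In our setting the state may never become known, and histories cannot be shared. The second kind designs the communication, for example by exchanging state estimates \cite{BarLaf00}, by attaching estimates and vector clocks to messages \cite{Kalyon14}, or by communicating more events \cite{KomMas}. To our knowledge, no earlier method guarantees both finite-state controllers and the permissiveness of $K^\uparrow$ under delay.

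Several of our tools have known ancestors. The product of a graph with the next events is the product update of \cite{BMS98}, and \cite{BKP11} tracks such products up to homomorphic equivalence. Exchanging estimates until they agree goes back to \cite{GeaPol82}, and our heights resemble the ambiguity levels of \cite{KumTak07}. Sending the position of a differing bit is the device of \cite{ColVis86,Orlitsky90}. The counterexamples combine hidden control decisions, as in \cite{Thistle05}, with the consensus games of \cite{BerBog}.

Section~\ref{sec:prelim} recalls TDES and relative coobservability, and Section~\ref{sec:problem} states the problem. Section~\ref{sec:graphs} develops uncertainty graphs and the agreement procedure. Section~\ref{sec:synth} proves the two theorems, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

A TDES \cite{BraWon94} is given by a finite activity transition graph (ATG) with time bounds $(l,u)$ on each event. An event may occur once it has been enabled in the ATG for $l$ ticks, and it must occur or be disabled before tick $u+1$. These rules yield a finite generator $\bf G$ over an alphabet $\Sigma\ni tick$, with closed behavior $L({\bf G})$ and marked behavior $L_m({\bf G})$. TDES are composed by taking the synchronous product of their ATG.

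Some events are \emph{prohibitible} and some are \emph{forcible}. An event other than $tick$ that is not prohibitible is \emph{uncontrollable}. As in \cite{BraWon94}, we assume throughout that prohibitible events have upper bound $\infty$ and that the plant has no cycle without $tick$. Thus:
\begin{enumerate}
\item[(P)] At every plant state, $tick$ or an uncontrollable event is eligible; and the paths without $tick$ have bounded length.
\end{enumerate}

Write $\overline K$ for the prefix closure of $K$, and $K/w:=\{z\mid wz\in K\}$. A language $K\subseteq L_m({\bf G})$ is $L_m({\bf G})$-\emph{closed} if $\overline K\cap L_m({\bf G})=K$. It is \emph{controllable} if, for each $s\in\overline K$, the set $\{\gamma\mid s\gamma\in\overline K\}$ contains every uncontrollable event eligible in $\bf G$ after $s$, and contains $tick$ or a forcible event whenever $s.tick\in L({\bf G})$.

There are $N\ge2$ agents. Agent $k$ has an event set $\Sigma_k\ni tick$ and observes the plant through a natural projection $P_k$. Write $s\sim_k s'$ if $P_ks=P_ks'$. Given an \emph{ambient language} $C\subseteq L_m({\bf G})$, a language $K\subseteq C$ is (timed) \emph{relatively coobservable} \cite{CaiZW16,ZhangCai} if for all $k$, all $\gamma\in\Sigma_k$ and all $s\sim_k s'$,
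\begin{equation}\label{eq:relco}
s\gamma\in\overline K,\quad s'\in\overline C,\quad s'\gamma\in L({\bf G})\ \Rightarrow\ s'\gamma\in\overline K .
\end{equation}
Let $\CCO({\bf G},C)$ be the family of controllable, $L_m({\bf G})$-closed and relatively coobservable sublanguages of $C$. It contains $\emptyset$ and is closed under unions. For regular $C$ and $K$, membership of $K$ is decidable, because each condition amounts to finitely many inclusions between regular languages.

A nonempty regular member $K$ is realized by finite-state nonblocking supervisors. Agent $k$ tracks the set of states of a trim generator of $K$ that are consistent with its observation, and permits $\gamma\in\Sigma_k$ iff $\gamma$ is defined at one of them. By (\ref{eq:relco}), an eligible $\gamma$ is permitted after $s\in\overline K$ exactly when $s\gamma\in\overline K$. The procedure of \cite{ZhangCai} decomposes such supervisors into local controllers and preemptors.

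\section{Formulation of Finite-State Synthesis Problem}\label{sec:problem}

Let the components be ${\bf G}_1,\dots,{\bf G}_N$, with event sets $\Sigma_1,\dots,\Sigma_N$, and let $\Sigma_o$ be the set of their observable events. For $\sigma\in\Sigma_o\cap(\Sigma_k\setminus\Sigma_l)$, the channel ${\bf CH}(k,\sigma,l)$ of \cite{ZhangCai} is the TDES whose ATG is the cycle $\sigma\,\sigma'_l\,\sigma''_l$. At $\sigma$, agent $k$ sends a \emph{message}. At the \emph{receipt} $\sigma'_l$, agent $l$ gets the message and sends an \emph{acknowledgement}, which reaches agent $k$ at $\sigma''_l$. The events $\sigma'_l,\sigma''_l$ are uncontrollable and not forcible. Their lower bound is $0$, and their upper bound is the delay bound of the channel.

The plant $\tG$ is the composition of the components and the channels. In particular, $\sigma$ cannot recur until all its acknowledgements have arrived. Agent $k$ observes the events of $\Sigma_o$ that are not channeled to it, the receipts of its incoming channels, and the acknowledgements of its outgoing channels. Let $\Sigma_D$ be the set of \emph{delayed} events, i.e.\ those that have a channel. The events of $\Sigma_o\setminus\Sigma_D$ are \emph{public}.

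Let $\tilde E$ be a regular specification over the alphabet of $\tG$. Let $C\subseteq\tilde E\cap L_m(\tG)$ be any regular ambient language, for instance $\tilde E\cap L_m(\tG)$ itself or its supremal controllable and $L_m(\tG)$-closed sublanguage. The target behavior of \cite{ZhangCai} is
\[K^\uparrow:=\sup\CCO(\tG,C).\]

Our synthesis result uses the following assumptions.
\begin{enumerate}
\item[(A1)] $tick\in\Sigma_o$.
\item[(A2)] Every delay bound is at most $d$, where $1\le d<\infty$.
\item[(A3)] Each $\sigma\in\Sigma_D$ has a channel from one agent, its \emph{source}, to every other agent.
\end{enumerate}
Assumption (A3) says that an event delayed for one agent is delayed for all but its source. It always holds if $N=2$. Any number of events may be delayed, and every agent may be a source.

A \emph{tagging scheme} gives each agent a finite automaton that reads the agent's own observations, tags included. Whenever the agent sends a message or an acknowledgement, the automaton attaches a bit string, the \emph{tag}. The other endpoint observes the tag together with $\sigma'_l$ or $\sigma''_l$. Splitting these two events according to their tags gives a finite generator $\tG_{tag}$. Every string of $\tG$ has exactly one tagged version, and we identify the two. Thus tags change neither the plant's behavior nor its timing; they only refine the relations $\sim_k$.

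We can now state the \emph{Finite-State Synthesis Problem}:

{\it Compute a tagging scheme, with tag lengths bounded by an absolute constant, and a finite generator $\bf TSUP$ such that
\begin{equation}\label{eq:goal}
K^\uparrow\subseteq L_m({\bf TSUP})\quad\text{and}\quad L_m({\bf TSUP})\in\CCO(\tG_{tag},C).
\end{equation}}

Equality cannot be required in (\ref{eq:goal}), since $K^\uparrow$ need not be regular (Theorem~\ref{thm:neg}). The additional strings lie in $C$, so they are legal.

\section{Uncertainty Graphs and Agreement Procedure}\label{sec:graphs}

In this section $\bf G$ is any plant with property (P) in which all agents observe $tick$, and $C\subseteq L_m({\bf G})$ is regular and nonempty. Let ${\bf H}=(Q,\Sigma,\delta,q_0,Q_m)$ be a reachable generator with $L({\bf H})=\overline C$ and $L_m({\bf H})=C$. By taking the product with $\bf G$, we may assume that each $q\in Q$ determines a plant state. Let $Elig(q)$ be the set of events eligible in $\bf G$ at that state, and let $Q_G$ be the set of those $q$ whose plant state is marked. Put $n:=|Q|$ and $L_q:=\{w\mid\delta(q,w)\text{ is defined}\}$.

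A \emph{round} is a string of some $L_q$ that ends with $tick$ and contains no other $tick$. By (P), the number $R$ of rounds is finite. If $s\sim_k s'$, then $s$ and $s'$ have the same number of ticks, and cutting both after corresponding ticks gives $\sim_k$-related pieces.

\subsection{Uncertainty Graphs}\label{subsec:graphs}

\begin{definition}
An \emph{uncertainty graph} $\Gamma$ consists of a finite vertex set $V$, a labeling $\lambda:V\to Q$, and reflexive symmetric relations $\sim_1,\dots,\sim_N$ on $V$, called edges. For nonempty $S\subseteq Q$, the \emph{complete graph} $\Delta_S$ has vertex set $S$, the identity labeling, and all pairs related by every $\sim_k$.
\end{definition}

\begin{definition}
A \emph{policy} on $\Gamma$ assigns to each vertex $x$ a prefix-closed, possibly empty, language $F(x)\subseteq L_{\lambda(x)}$ such that the following hold for every $w\in F(x)$, with $q=\delta(\lambda(x),w)$.
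\begin{enumerate}
\item[(F1)] The set $\{\gamma\mid w\gamma\in F(x)\}$ contains all uncontrollable events of $Elig(q)$. If $tick\in Elig(q)$, it contains $tick$ or a forcible event.
\item[(F2)] If $q\in Q_G$, then $q\in Q_m$. Moreover, some $wz\in F(x)$ has $\delta(q,z)\in Q_m$.
\item[(F3)] If $\gamma\in\Sigma_k$, $w\gamma\in F(x)$, $x'\sim_k x$, $w'\in L_{\lambda(x')}$, $w'\sim_k w$ and $\gamma\in Elig(\delta(\lambda(x'),w'))$, then $w'\gamma\in F(x')$.
\end{enumerate}
\end{definition}

Vertexwise unions of policies are policies, so there is a largest policy $F_\Gamma$. The policies on $\Delta_{\{q_0\}}$ are exactly the prefix closures of the members of $\CCO({\bf G},C)$. The languages $F_\Gamma(x)$ need not be regular; they are used only in proofs.

To \emph{contract} a graph, merge any two vertices joined by a path on which all vertices have the same label. The path may use edges of any agents. Two merged vertices are $\sim_k$-related if some of their members are.

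For $r\ge1$, let $\Gamma^r$ be the graph whose vertices are the pairs $(y,u)$, where $y$ is a vertex of $\Gamma$ and $u\in L_{\lambda(y)}$ consists of $r$ rounds. The label of $(y,u)$ is $\delta(\lambda(y),u)$, and
\[(y,u)\sim_k(y',u')\quad\text{iff}\quad y\sim_k y'\ \text{and}\ u\sim_k u'.\]
For a vertex $(x,w)$ of $\Gamma^r$, contract its connected component, and write $[y,u]$ for the image of $(y,u)$. The resulting graph, with distinguished vertex $[x,w]$, is denoted by $(\Gamma,x)\cdot w$. Also put $(\Gamma,x)\cdot\epsilon:=(\Gamma,x)$. Graphs are considered up to isomorphism.

\begin{lemma}\label{lem:update}
Let $(\Gamma',x')=(\Gamma,x)\cdot w$.
\begin{enumerate}[(i)]
\item $(\Gamma',x')\cdot v=(\Gamma,x)\cdot wv$ for every round $v\in L_{\lambda(x')}$.
\item $F_\Gamma(x)/w\subseteq F_{\Gamma'}(x')$, with equality if $w\in F_\Gamma(x)$.
\end{enumerate}
\end{lemma}

{\it Proof.} The case $w=\epsilon$ is trivial. Let $w$ have $r\ge1$ rounds, and let $Z$ be the component of $(x,w)$ in $\Gamma^r$.

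(i) The vertices $(y,uv')$ with $(y,u)\in Z$ and $v'$ a round form a union of components of $\Gamma^{r+1}$. The map $(y,uv')\mapsto([y,u],v')$ sends this subgraph onto $(\Gamma')^1$ and preserves labels. The $\sim_k$-edges of $(\Gamma')^1$ are exactly the images of $\sim_k$-edges. Each fiber is connected, because appending $v'$ to a path of constant label gives a path of constant label. So the map merges only vertices that contraction merges anyway, and the two graphs have the same contraction.

(ii) We first claim that every policy $F$ on any graph satisfies
\begin{equation}\label{eq:twin}
y\sim_k y',\ \ \lambda(y)=\lambda(y')\ \Rightarrow\ F(y)=F(y').
\end{equation}
By (F1) and (P), each string of $F(y)$ can be extended within $F(y)$ by one event, and hence to a string $z.tick$. Apply (F3) with both strings equal to $z$ and with $\gamma=tick\in\Sigma_k$. This gives $z.tick\in F(y')$. So $F(y)\subseteq F(y')$, and (\ref{eq:twin}) follows by symmetry.

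The languages $F_\Gamma(y)/u$, for $(y,u)\in Z$, form a policy on $Z$. By (\ref{eq:twin}) they agree on merged vertices, so they form a policy on $\Gamma'$. This proves the inclusion.

Now let $w\in F_\Gamma(x)$. Applying (F3) to the final $tick$ along the edges of $Z$ shows that $u\in F_\Gamma(y)$ for all $(y,u)\in Z$. Put
\[F(y):=F_\Gamma(y)\cup\bigcup_{u:\,(y,u)\in Z}u\,F_{\Gamma'}([y,u]).\]
These languages are prefix-closed and inherit (F1) and (F2). For (F3), consider a string $uz\gamma$ with $(y,u)\in Z$ and $z\gamma\in F_{\Gamma'}([y,u])$. Let $y'\sim_k y$ and $u'z'\in L_{\lambda(y')}$, where $u'$ consists of $r$ rounds, $u'\sim_k u$ and $z'\sim_k z$. Then $(y',u')\in Z$ and $[y',u']\sim_k[y,u]$, so the required conclusion is (F3) for $F_{\Gamma'}$. Hence $F$ is a policy, and maximality gives $wF_{\Gamma'}(x')\subseteq F_\Gamma(x)$. \hfill$\square$

Let $(\Gamma,x)=(\Delta_S,q)\cdot w$. Agent $k$ does not know $x$, but from $S$ and $P_kw$ it can find $\Gamma$ and its \emph{candidate set}
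\[X_k:=\{[q',w']\mid q'\in S,\ w'\sim_k w\}\qquad(X_k:=S\text{ if }w=\epsilon).\]
This set contains $x$. Its vertices are pairwise $\sim_k$-related, and hence, after contraction, have distinct labels. By the proof of Lemma~\ref{lem:update}(i), the pair $(\Gamma,X_k)$ can be updated one round at a time. After a round $v$, the new candidates are the vertices $[y,v']$ with $y\in X_k$ and $v'\sim_k v$.

\subsection{Agreement Procedure}\label{subsec:agree}

Repeated updates may make the graph grow without bound. We now show how the agents can replace it by a complete graph.

Let $\Gamma$ have at most $B$ vertices, and let $S\subseteq Q$. Put $V_0:=\lambda^{-1}(S)$ and
\[V_{i+1}:=\{y\in V_i\mid(\forall k)(\forall q\in S)(\exists y'\in V_i)\ y'\sim_k y\ \&\ \lambda(y')=q\}.\]
Then $V_{B+1}=V_B$, and we call $V_B$ the $S$-\emph{core} of $\Gamma$. The \emph{height} $h(y)$ of $y\in V_0$ is the largest $i\le B$ with $y\in V_i$.

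\begin{lemma}\label{lem:core}
If $x$ lies in the $S$-core of $\Gamma$, then $F_\Gamma(x)\subseteq F_{\Delta_S}(\lambda(x))$.
\end{lemma}

{\it Proof.} For $q\in S$, let $F(q)$ be the union of $F_\Gamma(y)$ over the core vertices $y$ labeled $q$. Conditions (F1) and (F2) are preserved by unions. Condition (F3) holds on $\Delta_S$ because every core vertex has, for each $k$ and each $q'\in S$, a $\sim_k$-neighbor in the core labeled $q'$. So $F$ is a policy on $\Delta_S$. \hfill$\square$

A \emph{dialogue} is a deterministic protocol in which bits are announced one at a time to all agents, and the earlier bits determine who announces the next. Put
\[b(B):=\lceil\log_2\lceil\log_2(B+1)\rceil\rceil .\]

\begin{lemma}\label{lem:agree}
Let $\Gamma$ have at most $B$ vertices, one of which is $x$. Suppose each agent $k$ knows $\Gamma$ and a set $X_k\ni x$ of pairwise $\sim_k$-related vertices with distinct labels. There is a dialogue of at most
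\[Nn(n+2)+n\,(2b(B)+1)\]
bits whose transcript determines a set $S\subseteq Q$ such that $x$ lies in the $S$-core of $\Gamma$.
\end{lemma}

{\it Proof.} Let $q^*:=\lambda(x)$. The agents announce the sets $\lambda(X_k)$, and let $S$ be their intersection. They then remove states from $S$ one at a time, never removing $q^*$. All choices are resolved by fixed orderings of the states and the agents.

For the current $S$ and $q\in S$, let $h_k(q)$ be the height of the vertex of $X_k$ labeled $q$. Agent $k$ can compute $h_k$, and
\begin{equation}\label{eq:same}
h_k(q^*)=h(x)\quad\text{for all }k.
\end{equation}
Each agent announces the set $A_k\subseteq S$ on which $h_k$ is least, and whether this least value is $B$. There are three cases.

(i) Some least value is $B$. Then $h(x)=B$ by (\ref{eq:same}), and the dialogue stops.

(ii) All least values are below $B$, and some $q$ belongs to every $A_k$. We claim that $q\ne q^*$. Otherwise $h(x)<B$, and for every $k$ all vertices of $X_k$ with labels in $S$ lie in $V_{h(x)}$. These are $\sim_k$-neighbors of $x$ and carry every label in $S$. So $x\in V_{h(x)+1}$, a contradiction. Remove $q$.

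(iii) Otherwise the nonempty sets $A_k$ have no common element, so two of them are incomparable. Take $q\in A_k\setminus A_l$ and $q'\in A_l\setminus A_k$. Then
\[h_k(q)<h_k(q'),\qquad h_l(q')<h_l(q).\]
Agent $k$ announces the highest binary position $i$ in which its two numbers differ. Thus bit $i$ of $h_k(q)$ is $0$, and bit $i$ of $h_k(q')$ is $1$. Agent $l$ announces the corresponding position $i'$. By symmetry assume $i\ge i'$. Agent $l$ now announces bit $i$ of $h_l(q)$.
\begin{itemize}
\item If it is $1$, then $h_l(q)\ne h_k(q)$, so $q\neq q^*$ by (\ref{eq:same}). Remove $q$.
\item If it is $0$, then $i>i'$, because bit $i'$ of $h_l(q)$ is $1$. So bit $i$ of $h_l(q')$ is also $0$, and $h_l(q')\ne h_k(q')$. Remove $q'$.
\end{itemize}

The heights are then recomputed for the smaller $S$. There are at most $n$ iterations. Each uses at most $N(n+1)+2b(B)+1$ bits, and the initial announcement uses $Nn$. \hfill$\square$

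\section{Finite-State Synthesis with Communication Delay}\label{sec:synth}

We return to the plant $\tG$, and assume (A1)--(A3) until Section~\ref{subsec:case}. If $C=\emptyset$ there is nothing to do, so let $C\ne\emptyset$.

\subsection{Dated Channel Models}\label{subsec:dates}

A \emph{transaction} of $\sigma\in\Sigma_D$ is an occurrence of $\sigma$ together with its $N-1$ receipts and $N-1$ acknowledgements. Transactions of the same event do not overlap. We call them alternately \emph{up} and \emph{down}, starting with up.

An event preceded by $m$ ticks lies in \emph{epoch} $\lfloor m/2d\rfloor$. The \emph{date} of a transaction is the epoch of $\sigma$, with one exception: if $N=2$, a down transaction is dated by the epoch of its receipt. A transaction spans at most $2d$ ticks, so:
\begin{enumerate}
\item[(D)] In a transaction dated $e$, the event $\sigma$ occurs in epoch $e-1$ or $e$. All receipts and acknowledgements occur in epoch $e$ or $e+1$.
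\end{enumerate}
Hence, at a receipt or acknowledgement, the parity of the date determines the date. The tags are laid out as follows; the data bits are defined in Section~\ref{subsec:sessions}.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
transaction & message & acknowledgement\\
\hline
up & date parity & data bit\\
down, $N=2$ & data bit & date parity\\
down, $N\ge3$ & data bit, date parity & none\\
\hline
\end{tabular}
\end{center}

The \emph{dated plant} $\tG_{date}$ is obtained from $\tG$ by labeling every receipt and acknowledgement with the parity of its date. It is a finite generator: add a tick counter modulo $4d$ and two bits for each delayed event. It satisfies (P). Each agent can compute its dated observation from its tagged one, since every parity that it does not receive is one that it knows.

From now on, $\bf H$, $Q$, $n$, $R$, the relations $\sim_k$ and all graphs refer to $\tG_{date}$. They do not depend on the data bits. Dated observations refine the original ones, so $K^\uparrow\in\CCO(\tG_{date},C)$, and
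\begin{equation}\label{eq:start}
\overline{K^\uparrow}\subseteq F_{\Delta_{\{q_0\}}}(q_0).
\end{equation}

\subsection{Sessions and Data Bits}\label{subsec:sessions}

Choose the least integer $\ell\ge1$ such that
\begin{equation}\label{eq:ell}
\ell\ge Nn(n+2)+n\,(2b(B)+1),\qquad\text{where }B:=n\,R^{\,2d(12\ell|\Sigma_D|+16)}.
\end{equation}
It exists because $b(B)=O(\log\ell)$ as $\ell\to\infty$.

We divide every string into \emph{sessions}. Session $j$ starts at the beginning of an epoch $e_j$, with $e_0=0$. The \emph{slots} of $\sigma\in\Sigma_D$ for session $j$ are the $2\ell$ consecutive transactions of $\sigma$ that start with its first up transaction dated $e_j$ or later. If $e$ is the least date of a last slot, over all $\sigma\in\Sigma_D$, then $e_{j+1}:=e+2$. If no last slot occurs, session $j$ does not end.

By (D), when epoch $e+2$ begins, all transactions dated at most $e$ are complete, and by (A3) every agent knows their dates. So every agent recognizes the tick that ends a session, and at that tick all slots of some event are complete.

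For a string of $\overline C$, let $u_j$ be its prefix before session $j$, and write $u_{j+1}=u_jw_j$. Put $q_j:=\delta(q_0,u_j)$. Let $Q_j$ be the set of states of $\bf H$ reached by strings that consist of as many rounds as $u_j$.

\begin{lemma}\label{lem:size}
Let $q_j\in S\subseteq Q_j$ and $u_jw\in\overline C$, where $w$ consists of rounds of sessions $j$ and $j+1$. Then $(\Delta_S,q_j)\cdot w$ has at most $B$ vertices.
\end{lemma}

The proof of Lemma~\ref{lem:size} is given after that of Theorem~\ref{thm:main}.

We now define sets $S_j$ with $q_j\in S_j\subseteq Q_j$. Let $S_0:=\{q_0\}$. For $j\ge1$, let $S_j$ be the result of the dialogue of Lemma~\ref{lem:agree} on
\[(\Delta_{S_{j-1}},q_{j-1})\cdot w_{j-1},\]
with the candidate sets $X_k$ of Section~\ref{subsec:graphs}. All labels of this graph lie in $Q_j$, and its distinguished vertex is labeled $q_j$, so $q_j\in S_j\subseteq Q_j$. By Lemma~\ref{lem:size} and (\ref{eq:ell}), the dialogue has at most $\ell$ bits; pad it to exactly $\ell$. With $F_j:=F_{\Delta_{S_j}}(q_j)$, Lemmas~\ref{lem:update}(ii) and \ref{lem:core} give
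\begin{equation}\label{eq:handover}
F_{j-1}/w_{j-1}\subseteq F_j .
\end{equation}

This dialogue is held during session $j$, separately in the slots of each $\sigma\in\Sigma_D$. Each announced bit takes two slots. In the up transaction, the announcing agent puts the bit in its acknowledgement, unless it is the source. In the following down transaction, the source sends the bit to all the others. Transactions of $\sigma$ do not overlap, so each agent knows all earlier bits when it must supply the next. An up transaction is dated by its sending, so each participant recognizes the first slot in time. Unfinished dialogues are abandoned when the session ends. All other data bits are $0$, as is any bit that is undefined because the string has left $\overline C$.

To have its input ready, agent $k$ works ahead. At the start of each session it sets $(\Gamma,X_k):=(\Delta_S,S)$ for \emph{every} nonempty $S\subseteq Q$, and it updates these pairs after each round. A pair is dropped if $X_k$ becomes empty or $\Gamma$ exceeds $B$ vertices. By Lemma~\ref{lem:size}, the pair for $S_j$ survives session $j$. By induction on $j$, every agent knows $S_j$ when session $j$ ends, and it selects that pair as its input for session $j+1$.

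The agent stores finitely many graphs with at most $B$ vertices, at most $\ell$ transcript bits for each delayed event, and bounded counters for slots and recent dates. So this is a tagging scheme, and it can be constructed from $\tG$ and $C$.

\subsection{Main Result}

\begin{theorem}\label{thm:main}
Let $\tG$ satisfy (A1)--(A3), and let $C\subseteq\tilde E\cap L_m(\tG)$ be regular. One can compute a tagging scheme and a finite generator $\bf TSUP$ such that
\[K^\uparrow\subseteq L_m({\bf TSUP})\in\CCO(\tG_{tag},C).\]
Each message carries at most two bits, and each acknowledgement at most one. If $N=2$, each message and each acknowledgement carries one bit.
\end{theorem}

The computation always terminates. If its output is empty, then $K^\uparrow=\emptyset$. Otherwise the output is realized by finite-state nonblocking supervisors as in Section~\ref{sec:prelim}, and these can be localized as in \cite{ZhangCai}.

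\begin{remark}
The guarantee is relative to $K^\uparrow$: an empty output does not exclude solutions that are not relatively coobservable. The construction is effective but not efficient, since $B$ is very large and the last step below is an exhaustive search. The workcell example of \cite{ZhangCai} has an unbounded channel and a third agent that sees the delayed events directly, so it falls outside (A2) and (A3).
\end{remark}

\noindent{\it Proof of Theorem~\ref{thm:main}.} Use the tagging scheme above; its tag lengths are those of the table. We first construct a suitable language without regard to computability, and then show that it belongs to a computable finite list. Until the last paragraph, assume $K^\uparrow\ne\emptyset$.

For $s\in\overline C$, let $j$ be the last session that has started in $s$. Put $i:=\max(j-1,0)$, write $s=u_iw$, and define
\[\Phi(s):=F_i/w .\]
Thus $\Phi$ uses the latest set $S_i$ that all agents are sure to know. For $s\gamma\in\overline C$,
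\begin{equation}\label{eq:mono}
\Phi(s)/\gamma\subseteq\Phi(s\gamma).
\end{equation}
This is an equality if $\gamma$ does not change $i$, and otherwise it follows from (\ref{eq:handover}).

Let $L$ be the least language that contains $\epsilon$ and contains $s\gamma$ whenever $s\in L$ and $\gamma\in\Phi(s)$. Then $L$ is prefix-closed and $L\subseteq\overline C$. By (\ref{eq:start}), (\ref{eq:mono}) and induction,
\begin{equation}\label{eq:inv}
\epsilon\in\Phi(s)\quad\text{and}\quad s\,\Phi(s)\subseteq L\qquad\text{for all }s\in L .
\end{equation}
Put $K:=L\cap C$.

First, (\ref{eq:start}) and (\ref{eq:inv}) give $K^\uparrow\subseteq K$. By (\ref{eq:inv}) and (F2), every string of $L$ extends to one of $K$, and every string of $L\cap L_m(\tG)$ lies in $C$. So $\overline K=L$, and $K$ is $L_m(\tG)$-closed. The events allowed by $L$ after $s$ are those in $\Phi(s)$, so (F1) shows that $K$ is controllable.

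Next we prove (\ref{eq:relco}) for $\tG_{tag}$, by induction on the number of ticks in $s$. Let $\gamma\in\Sigma_k$, $s\gamma\in L$, $s'\in\overline C$ and $s'\gamma\in L(\tG)$, where $s$ and $s'$ give agent $k$ the same tagged observation. Write $s=tv$ and $s'=t'v'$, where $t,t'$ consist of rounds and $v,v'$ contain no $tick$. Then $t'\in L$: either $t'=\epsilon$, or the induction hypothesis applies to the last $tick$ of $t$ and $t'$.

The tagged observation determines the session boundaries and the set $S_i$. So $s=u_iw$ and $s'=u_i'w'$ with the same $i$ and the same $S_i$, and $w\sim_k w'$ in the dated plant. Both $q_i$ and $q_i':=\delta(q_0,u_i')$ lie in $S_i$. Since $w\gamma\in F_{\Delta_{S_i}}(q_i)$, condition (F3) gives $w'\gamma\in F_{\Delta_{S_i}}(q_i')$. Sessions change only at ticks, so this says that $v'\gamma\in\Phi(t')$. By (\ref{eq:inv}), $s'\gamma\in L$. Hence $K\in\CCO(\tG_{tag},C)$.

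We turn to regularity. For $t=u_iw\in\overline C$ consisting of rounds, with $i$ as above, let
\[g(t):=(\Delta_{S_i},q_i)\cdot w .\]
By Lemma~\ref{lem:size}, this graph has at most $B$ vertices. One can construct a finite automaton that computes $g(t)$ while reading $t$. It simulates $\bf H$ and the tagging scheme, and updates $g(t)$ by Lemma~\ref{lem:update}(i). During session $j$ it also updates $(\Delta_S,q_j)$ for each $S\ni q_j$, dropping graphs with more than $B$ vertices. When the session ends, it selects the graph for $S_j$.

Let $\mathcal Y$ be the finite set of pairs $(g,v)$, where $g$ is a graph with at most $B$ vertices and a distinguished vertex, and $v$ is a nonempty prefix of a round. For $Y\subseteq\mathcal Y$, define $L_Y$ by $\epsilon\in L_Y$ and
\[tv\in L_Y\quad\text{iff}\quad t\in L_Y,\ \ tv\in\overline C,\ \ (g(t),v)\in Y,\]
where $t$ consists of rounds and $v$ is a nonempty prefix of a round. A generator for $L_Y$ can be computed from $Y$.

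Let $t\in L$ consist of rounds, with $g(t)=(\Gamma,x)$. By (\ref{eq:inv}), the equality case of Lemma~\ref{lem:update}(ii) applies, so $\Phi(t)=F_\Gamma(x)$. Moreover, for a prefix $v$ of a round, $tv\in L$ iff $v\in\Phi(t)$. Hence $L=L_{Y^*}$, where
\[Y^*:=\{((\Gamma,x),v)\in\mathcal Y\mid v\in F_\Gamma(x)\}.\]

Finally, the algorithm does not need to know $Y^*$. For each $Y\subseteq\mathcal Y$ it tests whether $L_Y\cap C\in\CCO(\tG_{tag},C)$, and it outputs a trim generator $\bf TSUP$ for the union of the languages that pass. This finite union is regular and belongs to $\CCO(\tG_{tag},C)$. If $K^\uparrow\ne\emptyset$, it contains $L_{Y^*}\cap C=K\supseteq K^\uparrow$. If $K^\uparrow=\emptyset$, the inclusion is trivial. \hfill$\square$

\medskip
{\it Proof of Lemma~\ref{lem:size}.} The case $w=\epsilon$ is trivial. Let $w$ have $r\ge1$ rounds, and let $E$ be the epoch in which the next event after $u_jw$ would lie. Consider a vertex $(q',w')$ in the component $Z$ of $(q_j,w)$ in $\Delta_S^r$. Since $q'\in Q_j$, some string $u'$ with as many rounds as $u_j$ reaches $q'$. So $u'w'$ is a string of the dated plant, and (D) applies to it.

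Let $D$ be the set of dates in $[e_j,E-2]$ of the transactions of $u'w'$. By (D), all receipts and acknowledgements of a transaction with such a date occur in $w'$. By (A3), every agent observes at least one of them, and reads the date from it. Thus $D$ is determined by $P_kw'$, for each $k$. Hence $D$ is the same for all vertices of $Z$, and so is the projection of $w'$ onto the public events.

We bound $|D|$ using $u_jw$. In either session, an event $\sigma$ has at most $2\ell$ transactions that are dated in that session and precede its last slot: one initial down transaction and $2\ell-1$ slots. Any other transaction dated in that session, with date at most $E-2$, is dated in one of the last two epochs of the session. So $|D|\le4\ell|\Sigma_D|+4$.

Every observable event of $w'$ that is not public belongs to a transaction. By (D), it lies in an epoch within distance $1$ of $D$, or in one of the epochs $e_j$, $E-2$, $E-1$, $E$. (A transaction that still awaits its date was sent in epoch $E-1$ or $E$.) These are at most $3|D|+4\le12\ell|\Sigma_D|+16$ epochs, of $2d$ rounds each. In all other epochs, agent~1 observes only public events. So $P_1w'$ takes at most $B/n$ values on $Z$. Vertices with the same $P_1w'$ and the same label are merged, which leaves at most $B$ vertices. \hfill$\square$

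\subsection{Case Study: Timed Handover}\label{subsec:case}

We now show that neither the tags nor (A2) can be omitted from Theorem~\ref{thm:main}. Call a nonempty controllable $K\subseteq\tilde E\cap L_m(\tG)$ a \emph{distributed solution} if, for $s\in\overline K$ and an eligible prohibitible event $\gamma$, whether $s\gamma\in\overline K$ depends only on what the owner of $\gamma$ has observed. No condition is placed on how the preemption of $tick$ is decided. Every nonempty member of $\CCO$ is a distributed solution, and finite-state controllers can realize only regular ones.

\begin{theorem}\label{thm:neg}
In each of the following cases there are a two-agent plant satisfying (A1) and a prefix-closed specification such that, with $C=\tilde E\cap L_m(\tG)$, we have $K^\uparrow\ne\emptyset$ but no distributed solution is regular.
\begin{enumerate}[(i)]
\item There is one channel, with any given finite bound $d\ge1$, and there are no tags.
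\item There are four channels with unbounded delay, and the tags are arbitrary.
\end{enumerate}
\end{theorem}

In particular $K^\uparrow$ is not regular in these examples, so the finite generator assumed in \cite{ZhangCai} need not exist.

{\it Proof.} (i) Here $\sim_k$ refers to $\tG$ again. Machine ${\bf G}_1$ runs $p$ cycles $c$, signals $\sigma$ twice, and ends its batch with $\omega$:
\[c^{\,i}\,\sigma\,c^{\,j-i}\,\sigma\,c^{\,p-j}\,\omega,\qquad 0\le i\le j\le p,\quad i+j\equiv0\pmod{2d+3}.\]
It may then hand the batch over by $\alpha\mu$, unless $j=p$. Alternatively it may discard the batch by $\nu$, unless $i=0$ and $j<p$. These strings form a regular language, so ${\bf G}_1$ has a finite ATG. Machine ${\bf G}_2$ executes $\omega\beta\mu$ or $\omega\nu$.

The bounds are $(1,\infty)$ for $c$, $(0,0)$ for $\mu$ and $\nu$, and $(0,\infty)$ for the other machine events. The events $\alpha$ and $\beta$ are unobservable, prohibitible and forcible, and no other machine event has any of these properties. The only channel is ${\bf CH}(1,\sigma,2)$, with events $\sigma',\sigma''$. All states are marked. The specification forbids $tick$ after $\omega$ until $\mu$ or $\nu$ has occurred.

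{\it $K^\uparrow$ is nonempty.} At most $d+1$ cycles occur while a message is in transit. So after $\omega$, the observation of agent~2 confines $i+j$ to $2d+3$ consecutive integers, and hence determines it. Thus both agents know $p$ and $i+j$.

Let $K$ consist of the strings of $C$ in which $\alpha$ or $\beta$ occurs only if $i+j<p$. It is nonempty and prefix-closed, and no uncontrollable event leaves it. Suppose $tick$ is eligible but forbidden after $s\in K$. Then neither $\mu$ nor $\nu$ is enabled. If neither $\alpha$ nor $\beta$ has occurred, then $i=0$ and $j<p$, so $s\alpha\in K$. If one of them has occurred, then $i+j<p$, and the other is eligible and allowed. So $K$ is controllable.

For (\ref{eq:relco}), note that $\omega,\mu,\nu$ are public, so its hypotheses imply $s'\gamma\in C$. Suppose $s'\gamma$ contains $\alpha$ or $\beta$. Then either $\gamma\in\{\alpha,\beta,\mu\}$, or $\gamma=tick$ and $\mu$ has occurred. In both cases $s\gamma$ also contains $\alpha$ or $\beta$. So $i+j<p$ holds for $s$, and hence for $s'$. Thus $s'\gamma\in K$, and $K\subseteq K^\uparrow$.

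{\it No solution is regular.} Now let $K$ be any distributed solution. Call $u\in L(\tG)$ a \emph{batch} if it ends with $\omega$ and no channel with a finite bound is busy. No prohibitible or forcible event is eligible before $\omega$, so every batch lies in $\overline K$.

If $u\alpha\in\overline K$, then $tick$ must be preempted, so $u\alpha\beta\in\overline K$. Since $u\alpha\sim_2u$, we get $u\beta\in\overline K$. The converse holds in the same way. Call $u$ \emph{accepted} if $u\alpha$ and $u\beta$ lie in $\overline K$. Acceptance is invariant under $\sim_1$, because agent~1 decides $\alpha$ and knows whether it is eligible. It is likewise invariant under $\sim_2$. A batch with $i=0$ and $j<p$ is accepted, since $tick$ must be preempted after it. A batch with $j=p$ is not, since $\alpha$ is not eligible.

Put $\bar c:=tick\,c$. Let $u(i,j,p)$ be the batch in which each $c$ appears as $\bar c$ and each $\sigma$ as $\sigma\sigma'\sigma''$. Put
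\[z_0=\sigma\sigma'\sigma''\bar c,\qquad z_1=\sigma\sigma'\bar c\,\sigma'',\qquad z_2=\sigma\,\bar c\,\sigma'\sigma'',\qquad z_3=\bar c\,\sigma\sigma'\sigma''.\]
For $i\ge1$ and $j<p$, write $\langle a,b\rangle:=\bar c^{\,i-1}z_a\,\bar c^{\,j-i}z_b\,\bar c^{\,p-j-1}\omega$. Then
\[\langle3,0\rangle\sim_2\langle3,1\rangle\sim_1\langle3,2\rangle\sim_2\langle2,3\rangle\sim_1\langle1,3\rangle\sim_2\langle0,3\rangle .\]
All six strings are batches. The first is $u(i,j,p)$, and the last is $u(i-1,j+1,p)$. Repeating this move leads to $i=0$ and $j<p$ if $i+j<p$, and to $j=p$ otherwise. So $u(i,j,p)$ is accepted iff $i+j<p$.

In particular, for multiples $i$ of $2d+3$, we have $u(i,i,i+m)\alpha\in\overline K$ iff $i<m$. The prefixes $\bar c^{\,i}$ therefore have pairwise different continuations in $\overline K$, and $K$ is not regular.

(ii) Change only the part before $\omega$. Machine ${\bf G}_1$ runs $p$ cycles and executes each of $\sigma_1,\sigma_2,\eta_1,\eta_2$ once, after $i,j,i',j'$ cycles respectively, where
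\[i\le j\quad\text{and}\quad(i',j')\in\{(i,j),\ (i-1,j+1)\}.\]
This is again a regular condition. The events $\eta_1,\eta_2$ are unobservable. Machine ${\bf G}_2$ now also shares $c,\eta_1,\eta_2$, and it follows each $\eta_m$ by its own event $\tau_m$ before doing anything else. The new events are uncontrollable, not forcible, and have bounds $(0,\infty)$. Each of the observable events $\sigma_1,\sigma_2,\tau_1,\tau_2$ has an unbounded channel to the other agent.

After $\omega$, each agent knows $p$ and $i+j=i'+j'$ from its own events. So $K^\uparrow\neq\emptyset$ as in (i).

Let $u(i,j;i',j')$ be the batch of $p$ cycles in which each $c$ appears as $\bar c$, no message has been received, and the events between two cycles come in the order $\sigma_1,\sigma_2,\eta_1\tau_1,\eta_2\tau_2$. No tag is observed in these batches. So, for any tags, and for $i\ge1$ and $j<p$,
\[u(i,j;i,j)\sim_1u(i,j;i-1,j+1)\sim_2u(i-1,j+1;i-1,j+1).\]
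As in (i), $u(i,j;i,j)$ is accepted iff $i+j<p$, and no distributed solution is regular. \hfill$\square$

In example (i), the dates confine the two signals to known epochs. This cuts the long chains in the proof into pieces of bounded size, and Theorem~\ref{thm:main} yields finite-state controllers. In a plant that sends messages indefinitely, such pieces can multiply without bound, and the agreement procedure is what keeps the memory finite.

\section{Conclusions}\label{sec:concl}

We have shown that a constant number of bits on existing transmissions makes relatively coobservable synthesis effective for TDES with an observable clock and bounded-delay channels, when each delayed event is channeled to all other agents. The computed behavior is legal and regular, and it contains the supremal behavior of the original model. Two bits per message and one per acknowledgement suffice, and one bit each suffices for two agents.

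We have also shown that a finite-state solution may fail to exist without these bits, and may fail to exist with any tags when delays are unbounded.

It remains open whether one bit per message suffices for three or more agents, whether (A3) can be removed, and whether finite tags suffice when all unbounded channels leave one agent. For applications, the exhaustive search should be replaced by a computation restricted to the uncertainty graphs that actually occur.

\end{document}
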